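# From Pairwise Interactions to All Interactions: Recovering Low-Rank Tensors and Gaussian Multi-Index Models after a Random Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time methods for completing a general low-rank tensor of order $d$ and side $n$ use about $n^{d/2}$ random entries, whereas low-rank pairwise interaction tensors need only a nearly linear number. We show that this gap closes when the means of the latent factors are perturbed. Take any tensor of fixed order with entries in $[-1,1]$ and multilinear rank at most $r$, and translate the latent vectors of each mode by a common Gaussian vector of scale $\rho\le1$. With probability $1-\delta-o(1)$, a polynomial-time algorithm estimates the shifted tensor to root mean square error $\epsilon\le1$ from $\mathrm{poly}(r/\delta)\,\rho^{-2(d-2)}\epsilon^{-2}\,n\log n$ uniform samples with bounded, unbiased noise. The core is arbitrary and no condition number enters. Given also a lower bound on the nonzero singular values, noiseless recovery is exact from $O(n\log n)$ samples when the other parameters are fixed. For $\rho=n^{-\alpha}$ with $0<\alpha\le1/4$, low-degree polynomial estimators fail below the same sample exponent. The underlying structure theorem also applies to regression. Under a Gaussian input distribution with a known random mean, every bounded Lipschitz multi-index model of fixed index dimension can be learned to fixed accuracy from $O(n)$ examples in polynomial time.

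## 1 Introduction

Data indexed by users, items and contexts are often modeled as a low-rank tensor of which few entries are seen. At fixed rank, a tensor of order $d$ and side $n$ has $O(n)$ parameters. Yet polynomial-time guarantees for general low-rank tensors ask for about $n^{d/2}$ uniformly sampled entries [3, 13, 14, 17, 21]. Barak and Moitra [3] connected this barrier to random constraint satisfaction, and with noise it is believed to be present already at rank one.

Chen, Lyu, King and Xu [4] responded to the difficulty of general tensors by looking for a useful class that can be recovered efficiently. They studied the pairwise interaction tensors of [18],
$$T_{ijk}=A_{ij}+B_{jk}+C_{ki},$$
and proved exact and stable recovery from $O(nr\log^2n)$ entries when $A,B,C$ are incoherent of rank at most $r$. The price is that the model has no interactions of three or more attributes.

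In this paper we show that pairwise interactions give access to a much larger class. Every tensor has a pairwise part, which is cheap to estimate. That part may be zero, and even when it is not, it may miss most of the latent factors. We prove that after a random shift of the factor means, the factors it does show always lead to the remaining ones in one further regression step. This holds for every core. Consequently, randomly shifted tensors with bounded entries, fixed order and fixed rank can be recovered from a nearly linear number of noisy entries. The guarantees concern the shifted tensor and say nothing about the worst case.

The proof views a tensor as a polynomial whose Hessian is its pairwise part. In exact arithmetic, the claim then follows from the constant rank theorem. The difficulty is to make it robust, since the Hessian may have eigenvalues at every scale and the usual bounds depend on a spectral gap. We replace the projection onto its kernel by a bounded rational matrix function. Such a function has moderate derivatives at most points, whatever its coefficients. The resulting bound is uniform over cores, polynomial in the rank, and has the right power of $\rho$.

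The algorithm consists of two rounds of singular value decompositions, a projection, and an optional refinement for exact recovery. We also prove a matching lower bound for low-degree polynomial estimators, and apply the structure theorem to Gaussian multi-index regression.

## 2 Recovering randomly shifted tensors

This section defines the model, explains why the pairwise part is enough, and states the recovery guarantees. All proofs are in the supplementary material.

**Shifted tensors.** Fix $d\ge3$ and let $n\ge2$. Vectors and tensors are functions on $[n]$ and $[n]^d$, with inner products given by *averages*. Thus $\|X\|_2$ is the root mean square entry, and singular values are normalized accordingly. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm in orthonormal coordinates.

Let $T^0\ne0$ satisfy $\|T^0\|_\infty\le1$. Let $r_a$ be the rank of its mode-$a$ unfolding, and let $r=\max_ar_a$. There are a multilinear form $G$, the core, and maps $u_a:[n]\to\mathbb R^{r_a}$ such that
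$$T^0(i)=G[u_1(i_1),\dots,u_d(i_d)],\qquad \frac1n\sum_{j}u_a(j)u_a(j)^T=I .$$
For $0<\rho\le1$, the *$\rho$-shift* of $T^0$ is
$$T(i)=G[u_1(i_1)+w_1,\dots,u_d(i_d)+w_d],\qquad w_a\sim N(0,\rho^2I)\ \text{independent}.\tag{1}$$
At most $dr$ numbers are random. Hierarchical priors such as that of Bayesian probabilistic tensor factorization [22] contain a random mean of this kind.

Let $q\in\{2,\dots,d\}$ be such that $T^0$ is a sum of functions of at most $q$ indices each. One can always take $q=d$, and pairwise interaction tensors have $q=2$. When $q=2$, Theorems 1–3 also hold for $\rho=0$, with zeroth powers read as 1.

**The sampling model.** Given $T$, we observe $4m$ independent copies of a pair $(I,Y)$. Here $I$ is uniform on $[n]^d$ and $|Y-T(I)|\le\sigma$. The bias $i\mapsto\mathbb E[Y\mid I=i]-T(i)$ has root mean square at most $\gamma$. The numbers $\sigma,\gamma$ are deterministic, and the noise law may depend on the entry. The goal is to recover $T$. Probabilities refer to the shift and the sample together, and $\delta\in(0,1]$ is a failure probability.

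**Recoverability: the pairwise part.** For a tensor $X$ and mean-zero vectors $x_1,\dots,x_d$, put
$$f_X(x)=\langle X,(\mathbf 1+x_1)\otimes\cdots\otimes(\mathbf 1+x_d)\rangle .$$
The Taylor coefficients of $f_X$ at $0$ are the orthogonal analysis-of-variance components of $X$, so
$$\|X\|_2^2=\sum_{j\ge0}\frac{\|D^jf_X(0)\|_F^2}{j!}.\tag{2}$$
Let $M_{ab}$ be the matrix obtained by averaging $T$ over all indices except $i_a$ and $i_b$. The Hessian of $f_T$ at $0$ has the doubly centered $M_{ab}$ as its off-diagonal blocks, and its diagonal blocks vanish.

These matrices need not contain all factors. Consider the tensor train $T_{ijk}=a_i^TB_jc_k$ with $B_j\in\mathbb R^{s\times s}$. Its middle mode can have rank $s^2$, but the two matrices involving that mode have rank at most $s$ each, whatever the means. The next observation shows why this loss can be repaired.

**Proposition 1.** *Let $f$ be real analytic on a Euclidean space. For almost every $w$ the following holds, with $W$ the range of $D^2f(w)$: if a directional derivative $\partial_\xi f$ vanishes on $w+W$, then it vanishes everywhere.*

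Thus every direction on which $f$ depends already has a first-order effect somewhere on $w+W$.

**Recoverability: a uniform bound.** Proposition 1 gives no control of errors, and its exceptional set depends on $f$. Our main structural result is a quantitative form that does not depend on the coefficients of $f$.

**Theorem 1.** *Let $q\ge2$, $R,\Delta\ge1$ and $\tau>0$. Let $f$ be a polynomial of degree at most $\Delta$ on a Euclidean space, depending only on the projection to a subspace of dimension at most $R$. Let $w\sim N(0,\rho^2I)$. With probability at least $1-\delta$, the following holds for every orthogonal projection $P$ with $\|(I-P)D^2f(w)\|\le\tau$ and every unit vector $\xi$. The polynomial $p=\partial_\xi f$ satisfies*
$$\max_{0\le j<q}\|D^jp(w)\|_F\le C_q\Big(\frac{R^{5/2}\Delta}{\rho\delta}\Big)^{q-2}\Big(\tau+\max_{0\le j<q}\|P^{\otimes j}D^jp(w)\|_F\Big).$$

The example $f(x)=cx^q$ with $P=0$ shows that the powers of $\rho$ and $\delta$ cannot be reduced.

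**Exact recovery from noiseless entries.** Suppose that all nonzero singular values of the mode unfoldings of $T^0$ are at least $\lambda\in(0,1]$, and put $\kappa=2r/(\delta\lambda)$. The iterates $T^{(k)}$ below are defined in Section 3. Computing them uses $r_1,\dots,r_d$, $\lambda$ and $\delta$.

**Theorem 2.** *There is $C=C(d)$ with the following property. If $\sigma=0$ and*
$$m\ge\kappa^C\rho^{-2(q-2)}\,n\log n,$$
*then with probability at least $1-\delta-n^{-10}$ we have $\|T^{(k)}-T\|_2\le\kappa^C2^{-k}$ for all $k\ge0$. All iterates use the same finite sample, and each iteration takes polynomial time.*

The order $n\log n$ is necessary, because with substantially fewer samples some index is never observed.

**Stable recovery from noisy entries.** The estimate $\hat T$ of Section 3 uses only the data and $r$. Its guarantee needs neither incoherent factors nor a bound on singular values.

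**Theorem 3.** *(a) If $m\ge n\log n$, then with probability at least $1-\delta-n^{-10}$,*
$$\|\hat T-T\|_2\le C_d\Big(\frac r\delta\Big)^{4d}\rho^{-(q-2)}\Big(\gamma+(1+\sigma)\sqrt{\frac{n\log n}{m}}\Big).$$

*(b) Assume also the singular value bound above and $\gamma=0$. There is $C=C(d)$ such that, if $m\ge\kappa^C(1+\sigma)^2\rho^{-2(q-2)}n\log n$, then with the same probability*
$$\|T^{(k)}-T\|_2\le\kappa^C\Big(2^{-k}+\sigma\sqrt{\frac{n\log n}{m}}\Big)\quad\text{for all }k\ge0.$$

The constants are polynomial in the rank for fixed $d$, and are not optimized. For pairwise interaction tensors, [4] has a better dependence on $r$.

**Related work.** The closest result for tensors is that of Yu and Xi [23]. They collapse a tensor to matrices using one weight vector per mode, and obtain consistent estimates from $n^{1+c}$ entries for any $c>0$. Our first step is their idea with constant weights. Their method needs the collapsed matrices to retain the latent factors, which fails in the tensor train above. Theorems 2 and 3 cover every core and include exact recovery. Nearly linear sample sizes are also available with designed sampling patterns [24], and subspace side information is studied in [11]. Hamaguchi and Tanigawa [9] show that about $n\log n$ random entries determine a generic tensor of fixed CP rank, without giving an efficient algorithm.

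Random biases were used to ease learning by Kalai, Samorodnitsky and Teng [10]. Cornacchia, Mikulincer and Mossel [5] showed that a random shift makes Gaussian single-index models and sparse Boolean functions easy. Theorem 5 below treats Gaussian multi-index models with arbitrary bounded links. Finding directions in stages is the theme of leap complexity [2, 6], and the use of the average Hessian goes back to Li [12].

Several tools are borrowed. Step (2) below is one sweep of higher-order orthogonal iteration [7]. The decoder in Step (4) is a cross formula of the kind used in [24]. Lemma 1 is an elementary form of classical derivative estimates for rational functions [8]. The lower bound uses the low-degree estimation framework of [19], with an argument modeled on information percolation [1, 16].

## 3 Recovery algorithm

For $j\in[n]$, let $e_j$ be $n$ times the indicator of $j$, so that $\langle u,e_j\rangle=u(j)$. For $i\in[n]^d$, put $e_i=e_{i_1}\otimes\cdots\otimes e_{i_d}$. Split the data into four batches of size $m$. For $k=1,2,3$, let $\hat X_k=m^{-1}\sum_tY_te_{I_t}$, summed over batch $k$.

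**Step (1): pairwise factors.** Average $\hat X_1$ over all indices except $i_a,i_b$ to obtain $\hat M_{ab}$. Let $W_a$ be the span of $\mathbf 1$ and the top $r$ left singular vectors of each $\hat M_{ab}$, $b\neq a$.

**Step (2): remaining factors.** Project every mode $b\ne a$ of $\hat X_2$ onto $W_b$, and let $\hat N_a$ be the mode-$a$ unfolding of the result. Let $V_a$ be the span of $\mathbf 1$ and the top $r$ left singular vectors of $\hat N_a$.

**Step (3): core.** Let $\hat T$ be the projection of $\hat X_3$ onto $V_1\otimes\cdots\otimes V_d$.

The next two steps are needed only for Theorems 2 and 3(b).

**Step (4): a linear sketch and its decoder.** Clip the entries of $\hat T$ to $[-B,B]$, where $B=(1+\sqrt{10dr/\delta})^d$. Let $\hat u_a:[n]\to\mathbb R^{r_a}$ list the top $r_a$ left singular vectors of the mode-$a$ unfolding of the clipped tensor.

A *sketch* is a tuple $s=(s_1,\dots,s_d)$ of maps $s_a:[n]\to\bigotimes_{b\ne a}\mathbb R^{r_b}$. Put $\|s\|_2^2=\sum_an^{-1}\sum_j|s_a(j)|^2$, and let $\|s\|_\infty$ be the largest absolute coordinate. Define sketches $\psi_i$ and linear maps $\mathcal L,\hat{\mathcal L}$ by
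$$(\psi_i)_a(j)=e_{i_a}(j)\bigotimes_{b\ne a}\hat u_b(i_b),\qquad \mathcal LX=\mathbb E[X(I)\psi_I],\qquad \hat{\mathcal L}X=\frac1m\sum_tX(I_t)\psi_{I_t},$$
where the sum runs over batch 4.

To decode a sketch, form the matrices $G_a(s)=n^{-1}\sum_j\hat u_a(j)s_a(j)^T$ and fold $G_1(s)$ into a core $G(s)$. With $+$ denoting the pseudoinverse, set
$$\Phi(s)(i)=G(s)\big[(G_1(s)^+)^Ts_1(i_1),\dots,(G_d(s)^+)^Ts_d(i_d)\big].\tag{3}$$

**Step (5): refinement.** Start from $s^0=m^{-1}\sum_tY_t\psi_{I_t}$, again summed over batch 4, and iterate
$$s^{k+1}=\mathrm{clip}\big(s^0+(\mathcal L-\hat{\mathcal L})\Phi(s^k)\big),\qquad T^{(k)}=\Phi(s^k).\tag{4}$$
Here clip is the coordinatewise projection onto $\{s:\|s-s^0\|_\infty\le\beta\}$, with $\beta=\kappa^{-C'}$ for a sufficiently large $C'=C'(d)$.

For fixed $d$, each step and each iteration takes polynomially many arithmetic operations and singular value decompositions.

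## 4 Sharpness and an application to regression

**Dependence on the size of the shift.** Let $\rho=n^{-\alpha}$ and $q=d$. Theorem 3 then needs about $n^{1+2\alpha(d-2)}$ samples. This exponent meets the usual $d/2$ at $\alpha=1/4$. Throughout this range, low-degree estimators cannot do better, even at rank one.

**Theorem 4.** *Fix $0<\alpha\le1/4$ and $\epsilon>0$. Let $s_1,\dots,s_d\in\{\pm1\}^n$ be independent and uniform, and let*
$$T(i)=2^{-d}\prod_{a=1}^d(s_a(i_a)+w_a),$$
*where $w$ is fixed and $0<|w_a|\le n^{-\alpha}\log n$. Observe at most $n^{1+2\alpha(d-2)-\epsilon}$ independent pairs $(I_t,Y_t)$, with $I_t$ uniform and $Y_t\in\{\pm1\}$ of conditional mean $T(I_t)$. Let $F$ be a polynomial of degree at most $n^{\epsilon/(2d)}$ in the $Y_t$, with coefficients depending arbitrarily on $w$ and the positions. Then, uniformly in $F$, $w$ and $i$,*
$$\mathbb E(F-T(i))^2\ge(1-o(1))\,\mathbb E\,T(i)^2 .$$

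A Gaussian shift of scale $n^{-\alpha}$ satisfies the condition on $w$ with probability tending to one. Theorem 4 is unconditional for this class of estimators. For arbitrary polynomial-time algorithms it is only evidence.

**Multi-index regression.** Let $h(x)=g(U^Tx)$, where $U\in\mathbb R^{n\times R}$ has orthonormal columns and $g:\mathbb R^R\to[-1,1]$ is measurable. Both $U$ and $g$ are unknown. For centered Gaussian inputs, low-degree lower bounds give a sample requirement of about $n^{k/2}$, where the generative leap $k$ can be arbitrarily large [6]. A random mean removes this dependence on the link.

**Theorem 5.** *Fix $h$ and an integer $q\ge2$, and then draw $w\sim N(0,\rho^2I_n)$. Suppose we are given $w$, $R$ and $3m$ independent examples, where $m\ge4n$, $x\sim N(w,I_n)$, $|y|\le1$ and $\mathbb E[y\mid x]=h(x)$. Let $h_{\le q}$ be the best approximation of $h$ of degree at most $q$ in $L^2(N(w,I_n))$. An algorithm running in polynomial time for fixed $q$ returns $\hat h$ such that, with probability at least $1-\delta-2e^{-n}$,*
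$$\|\hat h-h_{\le q}\|_{L^2}\le C_q\Big(\frac R\delta\Big)^{4q}\Big(\frac{\log(m/n)}{\rho}\Big)^{q-2}\sqrt{\frac nm}.$$
*In particular, if $g$ is $\Lambda$-Lipschitz, then $C(R,\Lambda,\epsilon,\rho,\delta)\,n$ examples suffice for $\|\hat h-h\|_{L^2}\le\epsilon$ with the same probability.*

## 5 Conclusion

After a random shift of its factor means, the pairwise part of a bounded low-rank tensor supplies enough features to find all remaining factors, whatever the core. At fixed order, rank and shift size, this gives stable recovery from a nearly linear number of entries. With a lower bound on the nonzero singular values, it gives exact recovery from $O(n\log n)$ noiseless entries. For shifts of size $n^{-\alpha}$ with $0<\alpha\le1/4$, the sample exponent matches a low-degree lower bound. We have not determined the best dependence on the rank, nor proved the lower bound for all efficient algorithms.

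# Supplementary material

We use three standard facts.

**(F1) Bernstein's inequality [20].** Let $Z_1,\dots,Z_m$ be independent copies of a random matrix $Z$ with both dimensions at most $N$. Suppose $\|Z\|\le b$ and $\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\le v$. With probability at least $1-2Ne^{-t}$,
$$\Big\|\frac1m\sum_kZ_k-\mathbb EZ\Big\|\le C\Big(\sqrt{\frac{vt}m}+\frac{bt}m\Big).$$

**(F2) Singular subspaces.** Suppose $\operatorname{rank}M\le r$, and $P$ projects onto a space containing the top $r$ left singular vectors of $\hat M$. Then $\|(I-P)M\|\le2\|\hat M-M\|$. Indeed, Weyl's inequality gives $\|(I-P)\hat M\|\le\|\hat M-M\|$.

**(F3) Hypercontractivity [15].** A polynomial $Z$ of degree at most $q$ in independent standard Gaussians satisfies $\mathbb EZ^4\le9^q(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality, $\Pr(Z^2\ge\frac14\mathbb EZ^2)\ge\frac9{16}9^{-q}$.

## A Proofs of Proposition 1 and Theorem 1

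**Proof of Proposition 1.** Let $k$ be the maximum rank of $D^2f$. This rank is attained almost everywhere, since a nonzero analytic minor has a null zero set. Fix a point $w$ where it is attained.

By the constant rank theorem, $\nabla f$ maps a neighborhood of $w$ onto a $k$-dimensional manifold. A symmetric matrix is injective on its range. Hence the restriction of $\nabla f$ to $w+W$ is a local diffeomorphism into that manifold at $w$. Every gradient at a point near $w$ therefore also occurs at a point of $w+W$, and so is orthogonal to $\xi$. Thus $\partial_\xi f$ vanishes near $w$, and by analyticity it vanishes everywhere. ∎

In the rest of this section, constants depend only on $q$.

**Lemma 1.** *Let $\phi$ be a ratio of real polynomials of degree at most $M$, whose denominator has no real zero. Suppose $|\phi|\le1$ on $\mathbb R$. For $s>0$ and $k\ge1$, the set $\{t:|\phi^{(k)}(t)|>s^k\}$ has Lebesgue measure at most $k(k+1)M/s$.*

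*Proof.* The set is covered by
$$E_j=\{|\phi^{(j-1)}|\le s^{j-1},\ |\phi^{(j)}|>s^j\},\qquad 1\le j\le k.$$
If $\phi^{(j-1)}$ is constant, $E_j$ is empty. Otherwise $\phi^{(j-1)}$ takes each value at most $jM$ times, being a ratio of polynomials of degree at most $jM$. A change of variables gives
$$s^j|E_j|\le\int_{E_j}|\phi^{(j)}|\le2s^{j-1}jM.$$
Sum over $j$. ∎

**Lemma 2.** *Let $H(x)$ be a symmetric $R\times R$ matrix of polynomials of degree at most $\Delta$ in $x\in\mathbb R^R$. For $\eta>0$, put*
$$\Pi=\eta^2(H^2+\eta^2I)^{-1},\qquad Q=\eta H(H^2+\eta^2I)^{-1}.$$
*Let $w\sim N(0,\rho^2I)$ and $L=C_qR^{5/2}\Delta/(\rho\delta)$. With probability at least $1-\delta$,*
$$\|D^j\Pi(w)\|_F\le L^j\quad\text{and}\quad\|D^jQ(w)\|_F\le L^j\qquad(1\le j\le q-2).$$

*Proof.* Let $S$ be $\Pi$ or $Q$, so that $\|S\|\le1$ everywhere. Fix $j$ and unit vectors $a,b,v$. By Cramer's rule, $t\mapsto a^TS(x+tv)b$ satisfies the hypotheses of Lemma 1 with $M=2R\Delta$, for every $x$. The component of $w$ along $v$ is independent of the rest and has density at most $1/\rho$. Therefore
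$$\Pr_w\big(|a^T\partial_v^jS(w)b|>s^j\big)\le\frac{CR\Delta}{s\rho}.\tag{5}$$

Now fix $w$, and let $a,b,v$ be independent standard Gaussian vectors. The polynomial $Z=a^T\partial_v^jS(w)b$ has degree at most $q$. Its Hermite component of degree $j+2$ has squared norm $j!\|D^jS(w)\|_F^2$, so $\mathbb EZ^2\ge\|D^jS(w)\|_F^2$. By (F3) and Markov's inequality, with probability bounded below we have both $|Z|\ge\frac12\|D^jS(w)\|_F$ and $|a|,|b|,|v|\le C\sqrt R$.

Normalize the three vectors. For some $c\in(0,1)$, uniform unit vectors then satisfy
$$|a^T\partial_v^jS(w)b|\ge cR^{-(j+2)/2}\|D^jS(w)\|_F$$
with probability at least $c$. Since $j+2\le3j$, Fubini's theorem and (5) give
$$c\,\Pr_w\big(\|D^jS(w)\|_F>(R^{3/2}s/c)^j\big)\le\frac{CR\Delta}{s\rho}.$$
Take $s$ to be a large constant times $R\Delta/(\rho\delta)$, and apply a union bound over $j$ and $S$. ∎

The bound in Lemma 2 does not depend on $\eta$. This is why no spectral gap is needed.

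**Proof of Theorem 1.** Put $H=D^2f$ and $\eta=q\tau$, and define $\Pi,Q$ as in Lemma 2. They depend only on the projection to the subspace on which $f$ depends. On its orthogonal complement they act as $I$ and $0$. So Lemma 2 applies, and we work on its event, with $L\ge1$. This event does not involve $P$ or $\xi$. For $q=2$ it imposes no condition.

Let $P$ be as in the theorem. At the point $w$ we have $I=\Pi+\eta^{-1}HQ$ and $\|Q\|\le1/2$. Hence
$$\|(I-P)-(I-P)\Pi\|\le\frac{\tau}{2\eta}=\frac1{2q}.$$
Let $A$ be a symmetric tensor of order $j$, with $1\le j<q$, and let a subscript 1 denote action on its first slot. Telescoping and symmetry give
$$\|A\|_F\le\|P^{\otimes j}A\|_F+j\|(I-P)_1A\|_F\le\|P^{\otimes j}A\|_F+q\|\Pi_1A\|_F+\tfrac12\|A\|_F .$$
Therefore
$$\|A\|_F\le2\|P^{\otimes j}A\|_F+2q\|\Pi_1A\|_F.\tag{6}$$

Write $a_j=\|D^jp(w)\|_F$ and $b=\max_{j<q}\|P^{\otimes j}D^jp(w)\|_F$. Since $\nabla p=H\xi$, the identity
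$$\Pi\nabla p=\eta\,Q\xi$$
holds at every point. Differentiate it $j-1$ times at $w$. One term on the left is $\Pi_1D^jp$. Each of the fewer than $2^q$ other terms is a contraction of $D^i\Pi$ with $D^{j-i}p$, for some $1\le i\le j-1$. The Frobenius norm of a contraction is at most the product of the two Frobenius norms. Thus
$$\|\Pi_1D^jp(w)\|_F\le\eta L^{j-1}+2^q\sum_{i=1}^{j-1}L^ia_{j-i}\qquad(1\le j<q),$$
where for $j=1$ we used $|Q\xi|\le1$. By (6),
$$a_j\le2b+2q\eta L^{j-1}+q2^{q+1}\sum_{i=1}^{j-1}L^ia_{j-i}.$$
Induction gives $a_j\le CL^{j-1}(\tau+b)$ for $1\le j<q$. Finally, $a_0\le b$. ∎

## B Proof of Theorem 3(a)

Constants in this section depend only on $d$.

**The shift as a translation.** Let $z_1,\dots,z_d$ be independent Gaussian functions on $[n]$, with covariance $\rho^2I$ in orthonormal coordinates. We can realize the shift as $w_a=\langle u_a,z_a\rangle$, taken coordinatewise. Then
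$$T(i)=\big\langle T^0,\textstyle\bigotimes_a(e_{i_a}+z_a)\big\rangle .$$
Write $z_a=c_a\mathbf 1+z_a^\circ$ with $z_a^\circ$ of mean zero, and condition on $c_1,\dots,c_d$. On the space of $d$-tuples of mean-zero vectors, define
$$f(x)=\big\langle T^0,\textstyle\bigotimes_a((1+c_a)\mathbf 1+x_a)\big\rangle .$$
This polynomial has degree at most $q$ and depends on at most $dr$ directions. The vector $z^\circ$ is still distributed as $N(0,\rho^2I)$ on that space. By multilinearity,
$$f_T(x)=f(z^\circ+x).\tag{7}$$

Put $\zeta_a(j)=w_a^Tu_a(j)$, so that $\|\zeta_a\|_2=|w_a|$. The tensor $T$ is obtained from $T^0$ by applying the operator
$$A_a:u\mapsto u+\langle\zeta_a,u\rangle\mathbf 1\tag{8}$$
in each mode $a$. This operator increases sup norms by a factor of at most $1+|w_a|$. By Markov's inequality, $\sum_a|w_a|^2\le10dr/\delta$ with probability at least $1-\delta/10$. On that event, $\|T\|_\infty\le B$ and $|Y|\le B+\sigma$.

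**Step (1).** The matrix $\hat M_{ab}$ is an average of copies of $Z=Ye_{I_a}\otimes e_{I_b}$. We have $\|e_j\|_2^2=n$ and $\mathbb E\,e_{I_a}e_{I_a}^*=I$. So (F1) applies with $b=(B+\sigma)n$ and $v=(B+\sigma)^2n$. Also $\|\mathbb EZ-M_{ab}\|\le\gamma$ and $\operatorname{rank}M_{ab}\le r$.

Let $P$ project each mean-zero $x_a$ onto $W_a$. The result has mean zero because $\mathbf 1\in W_a$. By (7), the blocks of $D^2f(z^\circ)$ are the doubly centered $M_{ab}$. Hence (F1) and (F2) show that, with probability at least $1-\frac12n^{-10}$,
$$\|(I-P)D^2f(z^\circ)\|\le\tau:=C\Big(\gamma+(B+\sigma)\sqrt{\frac{n\log n}{m}}\Big).$$

**Step (2).** Define $N_a$ as $\hat N_a$ was defined, with $T$ in place of $\hat X_2$. It has rank at most $r$. Condition on the first batch. The coordinates of $I$ are independent, and $\mathbb E\|P_{W_b}e_{I_b}\|_2^2=\dim W_b\le dr$. Therefore
$$\mathbb E\|\hat N_a-\mathbb E\hat N_a\|_F^2\le\frac{(B+\sigma)^2n(dr)^{d-1}}{m},\qquad\|\mathbb E\hat N_a-N_a\|_F\le\gamma .$$
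By Markov's inequality and (F2), with probability at least $1-\delta/10$, every $a$ and every unit $\xi\perp V_a$ satisfy
$$\|\xi^*N_a\|_2\le\tau':=C\Big(\gamma+(B+\sigma)\sqrt{\frac{nr^{d-1}}{\delta m}}\Big).$$

**Applying Theorem 1.** Apply the theorem to $f$ and $z^\circ$, with the deterministic number $\tau$ and failure probability $\delta/10$. Its conclusion holds for all $P$ and $\xi$ at once, so these may depend on the data.

A unit vector $\xi\perp V_a$ has mean zero, and we regard it as a direction in the $a$-th block. Let $X$ be the contraction of $T$ with $\xi$ in mode $a$. By (7), $\partial_\xi f(z^\circ+x)=f_X(x)$. Because every $W_b$ contains $\mathbf 1$, we also have $f_X(Px)=f_{\xi^*N_a}(x)$. The polynomial $f_X$ has degree less than $q$. So by (2), Theorem 1 says that
$$\|X\|_2\le\epsilon_1:=C\Big(\frac{r^{5/2}}{\rho\delta}\Big)^{q-2}(\tau+\tau').$$
Thus, after projection onto $V_a^\perp$, the mode-$a$ unfolding of $T$ has operator norm at most $\epsilon_1$. It also has rank at most $r$. Summing over modes, $T$ lies within $d\sqrt r\,\epsilon_1$ of its projection $T_V$ onto $\bigotimes_aV_a$.

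**Step (3).** Given the first two batches, $\hat T$ estimates $T_V$ with bias at most $\gamma$ and variance at most $(B+\sigma)^2(r+1)^d/m$. With probability at least $1-\delta/10$, therefore,
$$\|\hat T-T\|_2\le d\sqrt r\,\epsilon_1+\gamma+C(B+\sigma)\sqrt{\frac{r^d}{\delta m}} .$$
Substituting $B\le C(r/\delta)^{d/2}$ proves the bound. The total failure probability is at most $4\delta/10+\frac12n^{-10}$. ∎

## C Proofs of Theorems 2 and 3(b)

Theorem 2 is the case $\sigma=0$ of Theorem 3(b), so we prove the latter. Write $x\lesssim y$ if $x\le\kappa^Cy$ with $C=C(d)$. We choose $\beta$ after these implicit constants, and the lower bound on $m$ last. We work on the events of Section B.

**The shift preserves conditioning.** When $1+\langle\zeta_a,\mathbf 1\rangle\ne0$, the operator (8) has inverse
$$u\mapsto u-\frac{\langle\zeta_a,u\rangle}{1+\langle\zeta_a,\mathbf 1\rangle}\mathbf 1 .$$
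The variable $\langle\zeta_a,\mathbf 1\rangle$ is either zero or a centered Gaussian. Every centered Gaussian density is at most $1/2$ outside $(-1/2,1/2)$. Hence, with probability at least $1-\delta/10$, all these denominators have absolute value at least $\delta/(10d)$.

On that event $\|A_a^{-1}\|\lesssim1$. So the unfoldings of $T$ have ranks $r_a$, and their nonzero singular values are at least a deterministic $\lambda'\gtrsim1$.

**The decoder is exact at the true sketch.** Let $\tilde T$ be the clipped estimate. Clipping does not increase the error. By Section B and the bound on $m$, we have $\|\tilde T-T\|_2\le\lambda'/(8d)$.

The top $r_a$ singular values of the mode-$a$ unfolding of $\tilde T$ are then at least $\lambda'/2$. A left singular vector with singular value $\theta$ has the form $j\mapsto\langle\tilde T(j,\cdot),v\rangle/\theta$ with $\|v\|_2=1$. So the coordinates of $\hat u_a$ are bounded by $2B/\lambda'\lesssim1$.

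By the Eckart–Young theorem, projecting mode $a$ of $T$ onto the span of these vectors changes $T$ by at most $2\|\tilde T-T\|_2$. Projecting all modes therefore changes it by at most $\lambda'/4$. Put $s^*=\mathcal LT$. The matrices $G_a(s^*)$ are the unfoldings of the core of this projected tensor. They have full row rank, with least singular value at least $\lambda'/2$.

Write $T(i)=G'[v_1(i_1),\dots,v_d(i_d)]$ with $v_a:[n]\to\mathbb R^{r_a}$, and put $O_a=n^{-1}\sum_j\hat u_a(j)v_a(j)^T$. The core $G(s^*)$ is $G'$ with $O_a$ applied in mode $a$, so each $O_a$ is invertible. After changing bases we may assume $O_a=I$. Then $G'=G(s^*)$ and $s_a^*(j)^T=v_a(j)^TG_a(s^*)$. Formula (3) now gives $\Phi(s^*)=T$.

**Linearization.** For a sketch $h$, define
$$\nu_h(i)=\|h\|_2+\sum_a|h_a(i_a)| .$$
Directly from the definitions,
$$\nu_h(i)\lesssim\|h\|_\infty,\qquad \nu_h(i)\lesssim\sqrt n\|h\|_2,\qquad \mathbb E\nu_h(I)^2\lesssim\|h\|_2^2,\qquad|\langle\psi_i,h\rangle|\lesssim\nu_h(i).\tag{9}$$

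The entry $\Phi(s)(i)$ is a fixed function of the vectors $s_a(i_a)$ and the matrices $G_a(s)$. At $s=s^*+h$, these arguments differ from their values at $s^*$ by $\lesssim\nu_h(i)$. Suppose $\|h\|_\infty\le2\beta$ with $\beta$ small. Then the arguments are $\lesssim1$, and each $G_a(s)$ has least singular value at least $\lambda'/4$. Since $G_a^+=G_a^T(G_aG_a^T)^{-1}$, the first two derivatives of that function are $\lesssim1$. Taylor's theorem gives a linear map $\mathcal J$ such that
$$\Phi(s^*+h)-T=\mathcal Jh+\mathcal R_h,\qquad|\mathcal Jh(i)|\lesssim\nu_h(i),\qquad|\mathcal R_h(i)|\lesssim\beta\,\nu_h(i).\tag{10}$$

**Concentration.** Condition on the shift and the first three batches, and put $\omega=\sqrt{n\log n/m}$. The sketch space has dimension at most $dn^d$. With probability at least $1-\frac12n^{-10}$, the following three statements hold.

1. $\|(\mathcal L-\hat{\mathcal L})\mathcal J\|\lesssim\omega$. To see this, write $\mathcal Jh(i)=\langle\chi_i,h\rangle$. By (9) and (10), the vectors $\psi_I$ and $\chi_I$ have norms $\lesssim\sqrt n$, and their second-moment operators have norms $\lesssim1$. Apply (F1) to $\psi_I\chi_I^*$ with $b,v\lesssim n$.

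2. In each mode, every index occurs at most $2m/n$ times in batch 4. This follows from the scalar case of (F1).

3. $\|s^0-s^*\|_\infty\lesssim(1+\sigma)\omega$ and $\|s^0-\hat{\mathcal L}T\|_\infty\lesssim\sigma\omega$. Each coordinate of $\psi_I$ has absolute value $\lesssim n$ and second moment $\lesssim n$. The noise is unbiased, so both bounds follow from (F1), one coordinate at a time.

By statement 2, the average of $\nu_h(I_t)^2$ over batch 4 is $\lesssim\|h\|_2^2$ for all sketches $h$ simultaneously. For any sketch $h'$, the Cauchy–Schwarz inequality then gives
$$|\langle h',\hat{\mathcal L}\mathcal R_h\rangle|\lesssim\frac\beta m\sum_t\nu_{h'}(I_t)\nu_h(I_t)\lesssim\beta\|h'\|_2\|h\|_2 .$$
The same bound holds for $\mathcal L$ by (9). Together with statement 1,
$$\|(\mathcal L-\hat{\mathcal L})(\Phi(s^*+h)-T)\|_2\lesssim(\omega+\beta)\|h\|_2\qquad\text{whenever }\|h\|_\infty\le2\beta .$$

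**Contraction.** Choose $\beta$, and then $m$, so that the last bound is at most $\frac12\|h\|_2$ and $\|s^0-s^*\|_\infty\le\beta$. The box in (4) then contains $s^*$. Hence clipping does not increase the distance to $s^*$, and every $h^k=s^k-s^*$ satisfies $\|h^k\|_\infty\le2\beta$.

Before clipping, the next error is
$$(\mathcal L-\hat{\mathcal L})(\Phi(s^k)-T)+(s^0-\hat{\mathcal L}T).$$
So $\|h^{k+1}\|_2\le\frac12\|h^k\|_2+\kappa^C\sigma\omega$, which gives $\|h^k\|_2\lesssim2^{-k}+\sigma\omega$. By (9) and (10), $\|T^{(k)}-T\|_2\lesssim\|h^k\|_2$. The failure probabilities sum to less than $\delta+n^{-10}$. ∎

## D Proof of Theorem 4

Take $n$ large, so that $|w_a|\le1$, and put $D=n^{\epsilon/(2d)}$. Call a pair $(a,j)\in[d]\times[n]$ a vertex. For a set $E$ of vertices, write $s^E=\prod_{(a,j)\in E}s_a(j)$. Let $E_0=\{(a,i_a):a\in[d]\}$. Since $T(i)=2^{-d}s^{E_0}+o(1)$ uniformly, it is enough to prove
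$$(\mathbb E[Fs^{E_0}])^2\le o(1)\,\mathbb EF^2.\tag{11}$$

**Reduction to a percolation event.** Generate $Y_t$ as follows. Choose a uniform subset $S_t\subseteq[d]$, and put
$$E_t=\{(a,(I_t)_a):a\in S_t\},\qquad b_t=\prod_{a\notin S_t}w_a .$$
Set $Y_t=s^{E_t}\zeta_t$, where the $\zeta_t$ are conditionally independent signs with means $b_t$. Expanding the product that defines $T$ shows that $Y_t$ has the required law.

Condition on all $I_t$ and $S_t$. As $Y_t^2=1$, we may write $F=\sum_{|A|\le D}F_A\prod_{t\in A}Y_t$. Call $A$ a *cover* if the symmetric difference of the sets $E_t$, $t\in A$, equals $E_0$. Averaging $Fs^{E_0}$ over the hidden signs gives
$$\Gamma(\zeta)=\sum_{\text{covers }A,\ |A|\le D}F_A\prod_{t\in A}\zeta_t .$$
Thus $\mathbb E[Fs^{E_0}]=\mathbb E\Gamma$, and $\mathbb E\Gamma^2\le\mathbb EF^2$ by Jensen's inequality.

Declare each $t$ *open* independently with probability $b_t^2$. Put $\zeta_t'=1/b_t$ if $t$ is open, and $\zeta_t'=0$ otherwise. The variables $\zeta_t'$ and $\zeta_t$ have the same first two moments. Since $\Gamma$ is multilinear, so do $\Gamma(\zeta')$ and $\Gamma(\zeta)$. Moreover, $\Gamma(\zeta')=0$ unless some cover of size at most $D$ is entirely open. Removing the conditioning and applying Cauchy–Schwarz,
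$$(\mathbb E[Fs^{E_0}])^2\le\mathbb EF^2\cdot\Pr(\text{there is an open cover of size at most }D).$$

**Counting covers.** Consider an inclusion-minimal open cover. Let it have $\ell\ge1$ sets, of sizes $k_1,\dots,k_\ell$, and let $v$ be the number of its vertices outside $E_0$.

Each of those vertices lies in at least two sets, so $v\le\sum_jk_j/2$. By minimality, no set is empty and every connected component meets $E_0$. The sets can therefore be ordered so that each meets $E_0$ or an earlier set, which gives $v\le\sum_j(k_j-1)$. Combine the two bounds with weights $4\alpha$ and $1-4\alpha$:
$$v\le\sum_j\big(k_j-1-2\alpha(k_j-2)\big).\tag{12}$$

For a prescribed set of $k$ vertices, the expected number of open samples with that set is at most
$$n^{1+2\alpha(d-2)-\epsilon}\,n^{-k}\,(n^{-\alpha}\log n)^{2(d-k)}\le(\log n)^{2d}\,n^{-\epsilon}\,n^{-(k-1-2\alpha(k-2))}.$$
For an ordered list of sets realized by distinct samples, these bounds multiply.

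There are at most $(\ell+2)^{d\ell}$ incidence patterns for such a list. Indeed, each mode of each set is absent, equal to the vertex of $E_0$ in that mode, or equal to one of at most $\ell$ other vertices. A pattern has at most $n^v$ labelings. By (12), the probability of an open cover of size at most $D$ is at most
$$\sum_{1\le\ell\le D}\big((D+2)^d(\log n)^{2d}n^{-\epsilon}\big)^\ell=o(1).$$
This proves (11). ∎

## E Proof of Theorem 5

Constants in this section depend only on $q$. Put $\tau=\sqrt{n/m}\le1/2$ and $z=x-w$. Let $F$ be the convolution of $h$ with the standard Gaussian density. It is entire and depends only on $U^Tx$. With $\mathrm{He}_j$ the Hermite tensors, Gaussian integration by parts and Parseval's identity give
$$D^jF(w)=\mathbb E[y\,\mathrm{He}_j(z)],\qquad h(w+z)=\sum_j\frac{\langle D^jF(w),\mathrm{He}_j(z)\rangle}{j!},\qquad\sum_j\frac{\|D^jF(w)\|_F^2}{j!}\le1 .$$
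These hold at every $w$, including $0$.

**Polynomial approximation.** Put $b=\sqrt{10R/\delta}$. With probability at least $1-\delta/10$ we have $|U^Tw|\le b$. Let $f$ be the Taylor polynomial of $F$ at $0$ of degree $\Delta$. On this event, for $j\le q\le\Delta$,
$$\|D^j(F-f)(w)\|_F\le\sum_{k>\Delta}\frac{\sqrt{k!}\,b^{k-j}}{(k-j)!}\le\sum_{k>\Delta}\frac{k^qb^k}{\sqrt{k!}} .$$
If $\Delta\ge16eb^2$, the last sum is at most $\sum_{k>\Delta}k^q4^{-k}\le C2^{-\Delta}$. So some deterministic $\Delta\le C(R/\delta)\log(m/n)$ makes all these errors at most $\tau$. The polynomial $f$ does not depend on $w$.

**First batch.** Let $\hat H$ be the average of $y(zz^T-I)$. For each unit $v$, the variable $y(\langle v,z\rangle^2-1)$ is subexponential with an absolute constant. Bernstein's inequality for subexponential variables, and a $1/4$-net of size at most $9^n$, give $\|\hat H-D^2F(w)\|\le C\tau$ with probability at least $1-2e^{-n}$.

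Let $P$ project onto the span $W$ of the top $R$ singular vectors of $\hat H$. By (F2) and the approximation above, $\|(I-P)D^2f(w)\|\le C\tau$.

**Second batch.** For $1\le j\le q$, restrict all slots of $D^jF(w)$ except the first to $W$. Concatenate the resulting matrices into a matrix $N$. It has at most $qR^{q-1}$ columns, all in the range of $U$, so its rank is at most $R$.

In an orthonormal basis extending one of $W$, each entry of $N$ is the mean of $y$ times a Hermite polynomial of second moment at most $q!$. The empirical version $\hat N$ therefore satisfies $\mathbb E\|\hat N-N\|_F^2\le CR^{q-1}\tau^2$. Let $V$ be the span of the top $R$ left singular vectors of $\hat N$. By Markov's inequality and (F2), with probability at least $1-\delta/10$,
$$|\xi^TN|\le\tau':=C\tau\sqrt{R^{q-1}/\delta}\qquad\text{for all unit }\xi\perp V.$$

Apply Theorem 1 to $f$ with failure probability $\delta/10$, and pass back to $F$ using the approximation bound. For all such $\xi$ and all $1\le j\le q$, the contraction of $D^jF(w)$ with $\xi$ has Frobenius norm at most
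$$\epsilon_1:=C\Big(\frac{R^{7/2}\log(m/n)}{\rho\delta^2}\Big)^{q-2}\tau'.$$
Each $D^jF(w)$ is symmetric, with unfolding rank at most $R$. Hence
$$\|D^jF(w)-P_V^{\otimes j}D^jF(w)\|_F\le q\sqrt R\,\epsilon_1 .$$
By Parseval's identity, $h_{\le q}$ lies within $C\sqrt R\,\epsilon_1$ of the projection $h_V$ of $h$ onto the polynomials of degree at most $q$ in $P_Vz$.

**Third batch.** That space has an orthonormal Hermite basis of size at most $(R+1)^q$. Estimate the coefficients of $h_V$ by sample means, and call the result $\hat h$. Then $\mathbb E\|\hat h-h_V\|_{L^2}^2\le(R+1)^q/m$. With probability at least $1-\delta/10$,
$$\|\hat h-h_{\le q}\|_{L^2}\le C\sqrt R\,\epsilon_1+C\sqrt{\frac{R^q}{\delta m}},$$
which is at most the stated bound. The failure probabilities sum to less than $\delta+2e^{-n}$.

Finally, suppose $g$ is $\Lambda$-Lipschitz. The Hermite components $h_j$ of $h$ satisfy $\sum_jj\|h_j\|_{L^2}^2=\mathbb E|\nabla h|^2\le\Lambda^2$. So $\|h-h_{\le q}\|_{L^2}\le\Lambda/\sqrt{q+1}$. Choose $q\ge\max(2,4\Lambda^2/\epsilon^2)$, and then choose $m/n$ large enough that the estimation error is at most $\epsilon/2$. This choice depends only on $R,\Lambda,\epsilon,\rho,\delta$. ∎
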